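# The stable orders of Dykstra's algorithm for several monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dykstra's algorithm computes the resolvent of the sum of two maximal monotone operators by activating them in turn. We ask in which orders a larger number of operators can be activated. Call a random order *stable* if, in every Hilbert space, the iterates and the correction terms are almost surely bounded whenever the resolvent exists. We prove that a stationary ergodic order which uses every index and has no immediate repetitions is stable if and only if it is the random walk on a network in whose random spanning tree every vertex has mean degree at most two. The iterates then converge in Cesàro quadratic mean, and almost surely if no two adjacent vertices attain the bound. For three or more operators, every deterministic order with bounded gaps diverges exponentially on some finite-dimensional affine problem, whereas the digits of a normal number give linear convergence on all such problems.

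**2020 Mathematics Subject Classification:** Primary 47H05; Secondary 37H15, 47J25, 60J10, 65K05.

**Keywords:** Dykstra's algorithm, Lyapunov exponent, maximal monotone operator, random spanning tree, resolvent, reversible Markov chain

## 1 Introduction

Let $A_1,\dots,A_m$, where $m\ge2$, be maximal monotone operators on a real Hilbert space $\mathcal H$. We write $J_A=(\mathrm{Id}+A)^{-1}$, $I=\{1,\dots,m\}$, and $\to$ for norm convergence. The letter $K$ denotes constants which may change from line to line.

Given $z\in\mathcal H$ and a sequence $\omega=(\omega_n)_{n\ge1}$ in $I$, called the *order*, Dykstra's algorithm starts from $x_0=z$ and $p_{1,0}=\dots=p_{m,0}=0$. At step $n$, with $i=\omega_n$, it sets

$$x_n=J_{A_i}(x_{n-1}+p_{i,n-1}),\qquad p_{i,n}=x_{n-1}+p_{i,n-1}-x_n,\qquad p_{j,n}=p_{j,n-1}\quad(j\ne i).\tag{1.1}$$

Repeating an index immediately has no effect, so we assume that $\omega_{n+1}\ne\omega_n$. The order is *essentially cyclic* if, for some $g$, any $g$ consecutive terms contain all the indices. For projections, all such orders work.

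**Theorem 1.1 (Dykstra's algorithm)** [3, 11] *If the $A_i$ are the normal cone operators of closed convex sets with nonempty intersection $U$, and if $\omega$ is essentially cyclic, then $x_n\to P_Uz$.*

Here (1.1) is a dual coordinate ascent method [9, 16]. General monotone operators have no dual objective. Nevertheless, Bauschke and Combettes obtained the following result.

**Theorem 1.2 (two operators)** [2] *Let $m=2$. If $z\in\operatorname{ran}(\mathrm{Id}+A_1+A_2)$, then $x_n\to J_{A_1+A_2}z$. Otherwise, $\|p_{i,n}\|\to+\infty$ for $i=1,2$.*

The extensions to $m\ge3$ in [1, 6] pass to a product space and activate all the operators in parallel. For other sequential schemes, the order is known to matter. Coordinate iterations of nonexpansive operators converge under independent sampling with arbitrary positive probabilities [7], and under cyclic or shuffled orders with vanishing step sizes [5]. The cyclic three-block alternating direction method of multipliers can diverge [4], while random reshuffling makes it converge in expectation on nonsingular linear systems [14].

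Our aim is to find the orders for which (1.1) itself works. A random order is *stable* if $(x_n,p_{1,n},\dots,p_{m,n})_n$ is almost surely bounded for every $\mathcal H$, all maximal monotone $A_i$, and every $z\in\operatorname{ran}(\mathrm{Id}+\sum_iA_i)$. The main result, Theorem 5.1, states that a stationary ergodic order using every index is stable exactly when

- it is a reversible Markov chain, that is, the random walk on a network with vertex set $I$, and
- every vertex has mean degree at most $2$ in the random spanning tree of this network.

The convergence statement of Theorem 1.2 is the case of a single edge. For $m\ge3$, independent sampling with positive probabilities $w_i$ is stable if and only if $\max_iw_i\le1/(m-2)$, and random reshuffling is never stable. We also treat individual deterministic orders. In contrast with Theorem 1.1, for $m\ge3$ every essentially cyclic order diverges exponentially for some affine monotone operators on a Euclidean space.

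Section 2 proves that the two conditions are sufficient. Section 3 shows that the degree bound is necessary, and Section 4 that the order must be a random walk. The classification and its consequences are in Section 5.

## 2 Random walks on a network

**Notation 2.1** Let $\Omega$ be the set of $\omega\in I^{\mathbb Z}$ without immediate repetitions, and let $\sigma$ be the shift. Let $\mathcal E$ be the set of ergodic invariant probability measures on $\Omega$ under which every index has positive probability. We call $\nu\in\mathcal E$ a *random walk* if it is the law of a Markov chain and the numbers $c_{ij}=\nu(\omega_0=i,\omega_1=j)$ are symmetric. In this case, set

$$c_i=\sum_jc_{ij},\qquad P_{ij}=c_{ij}/c_i,\qquad L=\operatorname{diag}(c_i)-(c_{ij}).$$

Indices $i$ and $j$ are *adjacent* if $c_{ij}>0$. The resulting graph is connected.

Identify $\mathcal H^m$ with $\mathbb R^m\otimes\mathcal H$ and let $(e_i)$ be the standard basis of $\mathbb R^m$. With $L^\dagger$ the pseudoinverse of $L$, put $V(y)=\sum_{i,j}L^\dagger_{ij}\langle y_i\mid y_j\rangle$. On vectors whose components sum to zero, $V$ is equivalent to $\|\cdot\|^2$. Finally, set

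$$d_i=\sum_jc_{ij}V(e_i-e_j).\tag{2.1}$$

The number $V(e_i-e_j)$ is an effective resistance. By Kirchhoff's formula [12, Chapter 4], $d_i$ is the expected degree of $i$ in a spanning tree drawn with probability proportional to the product of its conductances $c_{jk}$. Note that $\sum_id_i=2\operatorname{tr}(LL^\dagger)=2m-2$.

Suppose that $z=\bar x+\sum_i\bar p_i$ with $\bar p_i\in A_i\bar x$, so that $\bar x=J_{A_1+\dots+A_m}z$. The operators $J_i=J_{A_i}(\cdot+\bar x+\bar p_i)-\bar x$ are firmly nonexpansive and vanish at $0$. Put $u_n=x_n-\bar x$ and $y_n=p_n-\bar p+e_{\omega_n}\otimes u_n$. The components of $y_n$ sum to zero, and (1.1) becomes

$$u_n=J_{\omega_n}y_{\omega_n,n},\qquad y_{n+1}=y_n+(e_{\omega_{n+1}}-e_{\omega_n})\otimes u_n.\tag{2.2}$$

The sequence $(x_n,p_n)_n$ is bounded if and only if $(y_n)_n$ is.

**Theorem 2.2** *Let the order be a random walk with $\max_id_i\le2$, and let $z\in\operatorname{ran}(\mathrm{Id}+\sum_iA_i)$. Then:*

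(i) *$(x_n,p_n)_n$ is bounded almost surely and in $L^2$.*

(ii) *$n^{-1}\sum_{k\le n}\mathsf E\|x_k-\bar x\|^2\to0$.*

(iii) *If no two adjacent indices satisfy $d_i=d_j=2$, then $x_n\to\bar x$ almost surely.*

*Proof.* Write $\mathsf E_n$ for the expectation given $\omega_1,\dots,\omega_n$.

(i): If $\omega_n=i$, then $\mathsf E_n(e_{\omega_{n+1}}-e_i)=-Le_i/c_i$. Since $\langle u_n\mid y_{i,n}\rangle\ge\|u_n\|^2$,

$$\mathsf E_nV(y_{n+1})-V(y_n)=\frac{-2\langle u_n\mid y_{i,n}\rangle+d_i\|u_n\|^2}{c_i}\le-\frac{2-d_i}{c_i}\|u_n\|^2.\tag{2.3}$$

Thus $V(y_n)$ is a nonnegative supermartingale, which gives (i). Moreover,

$$\mathsf E\sum_n(2-d_{\omega_n})\|u_n\|^2<+\infty.\tag{2.4}$$

(ii): Let $B$ be the set of $i$ such that $n^{-1}\sum_{k\le n}\mathsf E(1_{\omega_k=i}\|u_k\|^2)\to0$. It is nonempty by (2.4). Suppose that $B\ne I$. Let $G$ be the inverse of the submatrix of $L$ indexed by $I\setminus B$, extended by zeros. Define $V'$ and $d_i'$ as above, with $G$ in place of $L^\dagger$.

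For a zero-sum $w\in\mathbb R^m$, $V(w)$ is the maximum of $2\langle w\mid\phi\rangle-\langle L\phi\mid\phi\rangle$, and $V'(w)$ is the same maximum restricted to $\phi|_B=0$. Hence $d_i'\le d_i\le2$. Also, $\sum_id_i'=2\operatorname{tr}(LG)=2|I\setminus B|$, and $\sum_{i\in B}d_i'>0$ by connectedness. So $d_j'<2$ for some $j\notin B$.

Now (2.3) holds for $V'$ and $d_i'$ when $i\notin B$. When $i\in B$, the increment of $V'$ is at most $K\|u_n\|\|y_n\|$. Summing, and using (i) and the Cauchy–Schwarz inequality, we get $j\in B$, a contradiction.

(iii): By (2.4), it suffices to consider the visits to an index $i$ with $d_i=2$. If the $k$th visit occurs at time $n$, put $a_k=u_n$ and $b_k=u_{n-1}$. Our assumption and (2.4) give $\sum_k\|b_k\|^2<+\infty$ almost surely. From the $k$th visit to the next, $y_i$ changes by $b_{k+1}-a_k$. Firm nonexpansiveness therefore yields $\langle a_{k+1}-a_k\mid a_{k+1}-b_{k+1}\rangle\le0$, whence

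$$\|a_{k+1}\|^2+\tfrac12\|a_{k+1}-a_k\|^2\le\|a_k\|^2+2\|b_{k+1}\|^2.$$

So $\|a_k\|$ has a limit $\ell$, and $a_{k+1}-a_k\to0$. For each $g$, the norm of the change in $y_i$ over $g$ consecutive visits thus tends to $g\ell$. Since $y_i$ is bounded, $\ell=0$. $\square$

The use of supermartingales for randomly activated operators is standard [7]. What is specific to (1.1) is the form $V$, which turns out to give the exact threshold.

## 3 The necessity of the degree bound

In this section the order is a random walk. We build operators which multiply $V$ by $d_1-1$, and then compose many copies of them.

**Notation 3.1** A *linear system* is a real Hilbert space with linear firmly nonexpansive operators $J_1,\dots,J_m$. Its *trajectories* are the solutions of (2.2) with a zero-sum initial point $y_1$. Each trajectory arises from (1.1), with $z=0$ and $A_i=J_i^{-1}-\mathrm{Id}-y_{i,1}$.

An *outlet* is a closed subspace $S$ such that $J_jS=\{0\}$ for $j\ne1$ and $J_1$ maps $S$ injectively into itself. Firm nonexpansiveness then shows that $\operatorname{ran}J_j\subset S^\perp$ for $j\ne1$, and that $J_1S$ is dense in $S$. We put $F=\{w\in\mathbb R^m\mid w_1=0,\ \sum_iw_i=0\}$.

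If the order is stable, then for every $\delta>0$ there exists $K_\delta$ such that all trajectories of all linear systems satisfy

$$(\forall i\in I)\qquad\nu\Big(\sup_n\|y_n\|>K_\delta\|y_1\|\ \Big|\ \omega_1=i\Big)\le\delta.\tag{3.1}$$

Otherwise there would be trajectories with $\|y_1\|=2^{-k}$ whose norms exceed $k$ with probability at least $\delta\min_ic_i$. Their Hilbert direct sum would be unbounded with positive probability. By linearity and the Markov property, (3.1) implies that a perturbation which is small in probability at some time remains so at all later times, uniformly over all systems.

**Lemma 3.2** *There exist $\theta_2,\dots,\theta_m>0$ with the following property. On $\{y\in\mathbb C^m\mid\sum_iy_i=0,\ \operatorname{Re}y_1=0\}$, every solution of*

$$\dot y=-Lu,\qquad u_j=\mathrm i\theta_jy_j\quad(j\ne1),\qquad u_1=\sum_jP_{1j}\operatorname{Re}u_j+\mathrm i\operatorname{Im}y_1\tag{3.2}$$

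*tends to $0$ and satisfies $2\int_0^\infty|\operatorname{Im}y_1|^2\,dt=V(y(0))$.*

*Proof.* Number the indices so that each $k\ge2$ is adjacent to a smaller one. Let $L_k$ be the submatrix of $L$ indexed by $\{2,\dots,k\}$, and let $\Theta_k=\operatorname{diag}(\theta_2,\dots,\theta_k)$. We choose the $\theta_k$ inductively so that no eigenvector of $\Theta_kL_k$ is orthogonal to $(c_{1j})_{2\le j\le k}$.

This condition is open, so it suffices to check it at $\theta_k=0$. The eigenvectors for nonzero eigenvalues are then those of $\Theta_{k-1}L_{k-1}$, extended by zero. The kernel is spanned by the vector $h$, where $h_j$ is the probability that the walk started at $j$ first leaves $\{2,\dots,k-1\}$ at $k$. This vector is nonnegative, and it is positive at some neighbor of $1$.

Along (3.2), $\frac d{dt}V(y)=-2|\operatorname{Im}y_1|^2$. By LaSalle's invariance principle, it remains to show that a solution with $y_1\equiv0$ vanishes. For such a solution, $u_1$ is real and $(Lu)_1=0$. Hence $(y_j)_{j\ge2}$ solves $\dot y=-\mathrm iL'\Theta_my$, where $L'$ is the Schur complement of $L_{11}$ in $L$. On zero-sum vectors, $L'\Theta_m$ is diagonalizable with positive eigenvalues. So $u_1$ is a real-valued combination of functions $e^{-\mathrm i\lambda t}$ with $\lambda>0$, and therefore $u_1\equiv0$.

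Consequently, $(u_j)_{j\ge2}$ solves $\dot u=-\mathrm i\Theta_mL_mu$ and satisfies $\sum_jc_{1j}u_j\equiv0$. By the choice of $\Theta_m$, it vanishes. $\square$

**Proposition 3.3** *Assume (3.1), and let $(J_i)$ be a linear system on $\mathcal H$ with outlet $S$. Then there are linear systems $(J_i^\varepsilon)$, $\varepsilon>0$, on a space containing $\mathcal H$, with a common outlet $W$, such that:*

(i) *As $\varepsilon\downarrow0$, their trajectories starting in $\mathcal H^m$ converge to those of $(J_i)$ on finite time intervals.*

(ii) *Let $y_1\in F\otimes S$ and $\delta>0$. For all small $\varepsilon$, and then for all large $n$,*

$$\operatorname{dist}(y_n,F\otimes W)\le\delta\quad\text{and}\quad|V(y_n)-(d_1-1)V(y_1)|\le\delta$$

*with probability at least $1-\delta$, given any value of $\omega_1$.*

*Proof.* Let $\mathrm iS$ be a new copy of $S$, so that $S\oplus\mathrm iS$ is the complexification of $S$. Let $W=L^2(\mathbb R_+;S)$. We work on $\mathcal H\oplus\mathrm iS\oplus W$.

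For $j\ne1$, let $J_j^\varepsilon$ equal $J_j$ on $\mathcal H\ominus S$, multiplication by $1-(1+\mathrm i\varepsilon\theta_j)^{-1}$ on $S\oplus\mathrm iS$, and $0$ on $W$. Let $J_1^\varepsilon$ equal $J_1$ on $\mathcal H$ and $\mathrm{Id}-(\mathrm{Id}+\varepsilon D)^{-1}$ on $\mathrm iS\oplus W$, where

$$D(\mathrm is,w)=(\mathrm is,w'),\qquad\operatorname{dom}D=\{(\mathrm is,w)\mid w\in H^1(\mathbb R_+;S),\ w(0)=\sqrt2\,s\}.$$

This is the classical dilation of a damping term by a half-line [15]. We have $\langle Dv\mid v\rangle=0$ on $\operatorname{dom}D$, and $\mathrm{Id}+\varepsilon D$ is onto. Its inverse $Q$ leaves $W$ invariant and acts there as the Fourier multiplier $(1+\mathrm i\varepsilon s)^{-1}$. Thus we have a linear system with outlet $W$, and (i) is clear.

For (ii), we may restrict to the invariant subspace $S\oplus\mathrm iS\oplus W$. On it, $\|J_j^\varepsilon\|\le K\varepsilon$ for $j\ne1$.

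*Step 1: a limiting trajectory.* Solve (3.2) with values in $S\oplus\mathrm iS$, starting from the given initial point. Define $w(t)\in W$ by

$$w(t)(s)=\sqrt2\operatorname{Im}y_1(t-s/c_1)\quad\text{for }s\le c_1t,\qquad w(t)(s)=0\quad\text{otherwise}.$$

Give $y(t)$ the $W$-component $c_1^{-1}Le_1\otimes w(t)$, and give $u(t)$ the $W$-component $e_1\otimes w(t)'$. Since $\operatorname{Im}y_1(0)=0$, the function $u$ is continuous, and $\dot y=-Lu$ still holds. By Lemma 3.2, as $T\to+\infty$,

$$y(T)-c_1^{-1}Le_1\otimes w(T)\to0\quad\text{and}\quad\|w(T)\|^2/c_1\to V(y(0)).\tag{3.3}$$

*Step 2: for fixed $T$, $y_{\lfloor T/\varepsilon\rfloor}\to y(T)$ in $L^2$.* Let $\eta>0$. There are continuous functions $q_i$ on $[0,T]$, independent of $\varepsilon$, such that

$$\|J_i^\varepsilon(y_i(t)+\varepsilon q_i(t))-\varepsilon u_i(t)\|\le\varepsilon\eta.$$

Indeed, take $q_i=u_i$, except for the $S$-component of $q_1$, which is supplied by the density of $J_1S$. Next solve the Poisson equation

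$$\sum_jP_{ij}h(j,t)-h(i,t)=Lu(t)-c_i^{-1}Le_i\otimes u_i(t).$$

This is possible because the right side has mean zero under $(c_i)$. Adding a function of $t$ alone, we arrange that the $i$th component of $h(i,t)$ is $q_i(t)$ for every $i$. Then $h$ is continuous, and $v_n=y_n-y(\varepsilon n)-\varepsilon h(\omega_n,\varepsilon n)$ satisfies

$$v_{n+1}=v_n+(e_{\omega_{n+1}}-e_{\omega_n})\otimes J_{\omega_n}^\varepsilon v_{\omega_n,n}+r_n,\qquad\|r_n\|\le K_\eta\varepsilon,\quad\|\mathsf E_nr_n\|\le\varepsilon(2\eta+o(1)).$$

Consider the positive definite form $U(v)=2\|v_1\|^2+\sum_{j\ne1}\|v_j+P_{1j}v_1\|^2$. Without $r_n$, a step at index $1$ lowers its conditional mean by at least $\|J_1^\varepsilon v_{1,n}\|^2$, and any other step multiplies it by at most $1+K\varepsilon$. The decrease absorbs the cross term between $r_n$ and $J_1^\varepsilon v_{1,n}$, at a cost $K_\eta\varepsilon^2$. Hence, with $K$ independent of $\eta$,

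$$\mathsf E_nU(v_{n+1})\le(1+K\varepsilon)U(v_n)+K\varepsilon(\eta^2+o(1)).$$

Apply Gronwall's inequality, let $\varepsilon\downarrow0$, and then let $\eta\downarrow0$.

*Step 3: amplification.* By (3.1), (3.3) and Step 2, it suffices to follow the trajectory starting from $c_1^{-1}Le_1\otimes w$, where $w=w(T)$. Only the index $1$ acts on it. After $N$ steps at this index, its value is

$$c_1^{-1}Le_1\otimes Q^Nw+\sum_{k\le N}\chi_k\otimes\xi_k,\qquad\xi_k=(\mathrm{Id}-Q)Q^{k-1}w.$$

Here the $\chi_k\in F$ are independent and centered, and $\chi_k=e_j-\sum_lP_{1l}e_l$ with probability $P_{1j}$. We have $Q^Nw\to0$, $\sum_k\|\xi_k\|^2=\|w\|^2$, and

$$\mathsf EV(\chi_k)=\sum_jP_{1j}V(e_j-e_1)-V(c_1^{-1}Le_1)=(d_1-1)/c_1.$$

So the trajectory converges almost surely to some $y_\infty\in F\otimes W$ with $\mathsf EV(y_\infty)=(d_1-1)\|w\|^2/c_1$. By independence and Plancherel's theorem,

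$$\operatorname{Var}V(y_\infty)\le K\sum_{k,l}\langle\xi_k\mid\xi_l\rangle^2=K\iint\frac{\varepsilon^2s^2t^2}{(s-t)^2+\varepsilon^2s^2t^2}\,\|\hat w(s)\|^2\|\hat w(t)\|^2\,ds\,dt.$$

This tends to $0$ with $\varepsilon$, by dominated convergence. In view of (3.3), we obtain (ii). $\square$

**Theorem 3.4** *A random walk with $\max_id_i>2$ is not stable.*

*Proof.* Suppose that $d_1>2$ and that the walk is stable. We claim that, for all $k\ge0$ and $\delta>0$, there are a linear system with an outlet $S$, a trajectory with $V(y_1)=1$, and a time $n$ such that

$$\operatorname{dist}(y_n,F\otimes S)\le\delta\quad\text{and}\quad|V(y_n)-(d_1-1)^k|\le\delta$$

with probability at least $1-\delta$.

For $k=0$, take $\mathcal H=S=\mathbb R$, $J_1=\mathrm{Id}$, $J_j=0$ for $j\ne1$, and $y_1\in F$. To pass from $k$ to $k+1$, start from a system satisfying the claim with a much smaller $\delta$, and extend it by Proposition 3.3. By item (i), the state at time $n$ is almost unchanged. Apply item (ii) to the finitely many possible projections of the old state onto $F\otimes S$, and control the remainder by (3.1). This proves the claim, which contradicts (3.1) for large $k$. $\square$

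## 4 Orders which are not random walks

If the past of an order helps to predict its future, suitable operators can exploit the prediction. The idea is reminiscent of the description of normal sequences by finite-state betting [13].

**Notation 4.1** Extend a deterministic order $\omega$ arbitrarily to an element of $\Omega$. A *limit measure* of $\omega$ is a weak\* cluster point $\mu$ of $n^{-1}\sum_{k<n}\delta_{\sigma^k\omega}$. We write $\mu=\int\nu\,\hat\mu(d\nu)$ for its ergodic decomposition. The order is *fair* if $\hat\mu(\mathcal E)=1$ for every limit measure. Essentially cyclic orders are fair.

An *affine problem* consists of single-valued affine monotone operators on a Euclidean space $\mathcal H$ and a point $z$. The order *diverges exponentially* on it if $\limsup\|x_n\|^{1/n}>1$.

Given linear operators $Q_i$ on $\mathcal H$, let $G_i$ replace the $i$th component of $p\in\mathcal H^m$ by $-Q_i\sum_{j\ne i}p_j$, and put $\Phi_n(\omega)=G_{\omega_n}\cdots G_{\omega_1}$. For an affine problem, with $Q_i$ the linear part of $\mathrm{Id}-J_{A_i}$, we have $p_n-\bar p=-\Phi_n(\omega)\bar p$. All firmly nonexpansive $Q_i$ with $\mathrm{Id}-Q_i$ invertible occur in this way, together with every $\bar p$. Since $\|p_n-p_{n-1}\|=\|x_n-x_{n-1}\|$, the inequality $\limsup\|\Phi_n(\omega)\|^{1/n}>1$ for such $Q_i$ gives an affine problem with exponential divergence. We use complex spaces freely, regarding them as real ones when forming affine problems.

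For an ergodic $\nu$, let $\Lambda_\nu=\inf_gg^{-1}\int\log\|\Phi_g\|\,d\nu$ be the top Lyapunov exponent. If the limit measure $\mu$ is attained along $(n_k)$, then

$$\limsup_kn_k^{-1}\log\|\Phi_{n_k}(\omega)\|\le\int\Lambda_\nu\,\hat\mu(d\nu).\tag{4.1}$$

To see this, cut the product into blocks of length $g$ and average over the $g$ offsets. This bounds the left side by $g^{-1}\int\log\|\Phi_g\|\,d\mu$. Then let $g=2^l\to+\infty$.

A *test system* is a family of firmly nonexpansive linear $Q_i$ on a complex Euclidean space, with a distinguished index $\kappa$, which satisfies conditions (a)–(d) below. The $G_i$ are restricted to $\prod_i\operatorname{ran}Q_i$.

(a) $Q_i$ is the identity on a subspace $E_i$ and maps $E_i^\perp$ into itself with norm less than $1$.

(b) The products $\Phi_n(\omega)$ are uniformly bounded and converge to a limit $\Pi(\omega)$.

(c) The common fixed space of the $G_i$ is $N=\{p\in\prod_iE_i\mid\sum_ip_i=0\}$, and $p\mapsto p_\kappa$ is a bijection from $N$ onto $E_\kappa$.

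For $\nu\in\mathcal E$, the limit $\Pi$ is almost surely a projection onto $N$. Define an operator on $E_\kappa$ by

$$C_\nu\xi=\Big(\int_{\{\omega_0=\kappa\}}\Pi(\omega)(e_\kappa\otimes\xi)\,d\nu\Big)_\kappa.$$

(d) For all $\nu\in\mathcal E$ and $\xi\ne0$, the number $\langle C_\nu\xi\mid\xi\rangle$ is nonzero and has argument in $[-\pi/4,\pi/4]$.

We shall compute $C_\nu$ from the forced recursion

$$p_n=G_{\omega_n}p_{n-1}-1_{\omega_n=\kappa}\,e_\kappa\otimes\xi.\tag{4.2}$$

If $\operatorname{dist}(p_n,N)$ is bounded, then $p_{\kappa,n}/n\to-C_\nu\xi$ almost surely. This follows from Birkhoff's theorem applied to the increments of $\Pi(\sigma^n\omega)p_n$, because

$$\Pi(\sigma^{n-1}\omega)=\Pi(\sigma^n\omega)G_{\omega_n}.\tag{4.3}$$

Given an operator $D$ on $E_\kappa$ and $|\zeta|\le1$, we perturb the test system by setting

$$Q_\kappa^\varepsilon=(\mathrm{Id}+\varepsilon D)^{-1}\text{ on }E_\kappa,\qquad Q_i^\varepsilon=(1+\varepsilon^2\zeta)^{-1}\mathrm{Id}\text{ on }E_i\quad(i\ne\kappa),\tag{4.4}$$

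with no change on the spaces $E_i^\perp$. Let $\alpha(\cdot)$ denote the largest real part of an eigenvalue.

**Lemma 4.2** *For small $\varepsilon>0$, the exponents of (4.4) satisfy $\Lambda_\nu^\varepsilon\le K\varepsilon$, uniformly in $\nu\in\mathcal E$, in $\zeta$, and in bounded $D$. Moreover, $\limsup_{\varepsilon\downarrow0}\Lambda_\nu^\varepsilon/\varepsilon\le\alpha(-C_\nu D)$.*

*Proof.* The $G_i$ are idempotent, so (b) provides a norm in which $\|G_i\|\le1$. The expansion $G_i^\varepsilon=G_i+\varepsilon G_i'+O(\varepsilon^2)$ gives the first claim.

Put $X(\omega)=\Pi(\omega)G'_{\omega_0}|_N$ and $Y=\int X\,d\nu$. On $N$ we have $G_\kappa'p=-e_\kappa\otimes Dp_\kappa$, and $G_i'=0$ for $i\ne\kappa$. So $Y$ is similar to $-C_\nu D$. By (b) and the mean ergodic theorem,

$$\delta_g=\mathsf E\|\Phi_g-\Pi\|+\mathsf E\Big\|g^{-1}\sum_{l=1}^gX\circ\sigma^l-Y\Big\|\to0.$$

Fix $T$, $g$ and $p_0$. For $k\le n=\lfloor T/\varepsilon\rfloor$, the vectors $p_k=\Phi_k^\varepsilon p_0$ are uniformly bounded. Put $\rho_k=\Pi(\sigma^k\omega)p_k$. By (4.3),

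$$\rho_k-\rho_{k-1}=\varepsilon\Pi(\sigma^k\omega)G'_{\omega_k}p_{k-1}+O(\varepsilon^2).$$

For $k\ge g$, we also have $\|p_k-\rho_k\|\le K\|(\Phi_g-\Pi)(\sigma^{k-g}\omega)\|+Kg\varepsilon$. Summing over a block of $g$ steps gives

$$\mathsf E\|\rho_{k+g}-(\mathrm{Id}+g\varepsilon Y)\rho_k\|\le Kg\varepsilon(\delta_g+g\varepsilon).$$

Apply Gronwall's inequality, let $\varepsilon\downarrow0$, and then let $g\to+\infty$. We find that $\Phi_n^\varepsilon\to e^{TY}\Pi$ in $L^1$. Since $\Lambda_\nu^\varepsilon\le n^{-1}\log\mathsf E\|\Phi_n^\varepsilon\|$, the upper limit in the statement is at most $T^{-1}\log\|e^{TY}\|$. Let $T\to+\infty$. $\square$

The next result converts these upper bounds into divergence. It uses Herman's idea of bounding Lyapunov exponents from below by subharmonicity [10].

**Proposition 4.3** *Let $\mu$ be a limit measure of a fair order which diverges exponentially on no affine problem. Then, for every test system, $C_\nu$ is self-adjoint for $\hat\mu$-almost every $\nu$.*

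*Proof.* Suppose not. Then there is a unit vector $q$ such that $w_\nu=\langle C_\nu^{-1}q\mid q\rangle$ is nonreal on a set of positive $\hat\mu$-measure.

The direct sum of the system and its complex conjugate is a test system whose operator is $C_\nu\oplus\overline{C_\nu}$. Call its inverse $M_\nu$. Condition (d) gives $\|C_\nu\xi\|^2\le4\|C_\nu\|\operatorname{Re}\langle C_\nu\xi\mid\xi\rangle$, and the $C_\nu$ are uniformly bounded. Hence $\operatorname{Re}\langle M_\nu\psi\mid\psi\rangle\ge\|\psi\|^2/K$, uniformly in $\nu$.

Let $P_\pm$ be the orthogonal projectors onto the lines spanned by $(q,\pm\bar q)$. For $t\ge1$, use (4.4) with

$$D=\zeta P_++P_-+t(\mathrm{Id}-P_+-P_-).$$

An eigenvalue $\lambda$ of $-M_\nu^{-1}D$, with unit eigenvector $\psi$, satisfies $\lambda=-\langle D\psi\mid\psi\rangle/\langle M_\nu\psi\mid\psi\rangle$. Thus $\operatorname{Re}\lambda\le K|\zeta|$.

If $\operatorname{Re}\lambda$ stays bounded below as $t\to+\infty$, the same formula bounds $t\|(\mathrm{Id}-P_+-P_-)\psi\|^2$ and $\lambda$. Project the equation $(\lambda M_\nu+D)\psi=0$ onto the range of $P_++P_-$. We see that every cluster point of $\lambda$ solves

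$$|w_\nu|^2\lambda^2+(1+\zeta)(\operatorname{Re}w_\nu)\lambda+\zeta=0.$$

Put $\gamma=\operatorname{Re}w_\nu/|w_\nu|\in[2^{-1/2},1]$. For $\zeta$ in a small disc independent of $\nu$, the root with the larger real part is holomorphic and equals

$$\lambda_\nu(\zeta)=\frac1{|w_\nu|}\Big(-\frac\zeta\gamma-\frac{1-\gamma^2}{\gamma^3}\zeta^2+O(\zeta^3)\Big).$$

Therefore $h(\zeta)=\int\operatorname{Re}\lambda_\nu(\zeta)\,\hat\mu(d\nu)$ is harmonic, $h(0)=0$, and $h(\mathrm i\eta)>0$ for some small $\eta>0$. On the circle $|\zeta|=\eta$, choose an arc on which $\operatorname{Re}\zeta>0$ and $h>0$. Let $\Gamma$ be its complement in the circle. The mean value property gives $\int_\Gamma h\,|d\zeta|<0$.

On the other hand, for fixed $t$ and small $\varepsilon$, the functions $\zeta\mapsto n^{-1}\log\|\Phi_n^\varepsilon(\omega)\|$ are subharmonic and uniformly bounded above. They are nonnegative at $\zeta=0$, where the $G_i^\varepsilon$ have a common nonzero fixed vector. So their integrals over the circle are nonnegative.

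On the chosen arc, the $Q_i^\varepsilon$ are firmly nonexpansive and the $\mathrm{Id}-Q_i^\varepsilon$ are invertible. By hypothesis, the upper limit of these functions is nonpositive there. Fatou's lemma and (4.1) yield

$$0\le\int_\Gamma\int\Lambda_\nu^\varepsilon\,\hat\mu(d\nu)\,|d\zeta|.$$

Divide by $\varepsilon$, let $\varepsilon\downarrow0$ using Lemma 4.2, and then let $t\to+\infty$. The uniform upper bounds justify Fatou's lemma both times. We obtain $\int_\Gamma h\,|d\zeta|\ge0$, a contradiction. $\square$

We now construct test systems which read the past. For a nonempty $B\subset I$, put

$$\tau_B(\omega)=\max\{k\le0\mid\omega_k\in B\},\qquad T_B\varphi=\varphi\circ\sigma^{\tau_B},\qquad\Delta\varphi=\varphi-\varphi\circ\sigma^{-1}.$$

These are defined almost everywhere for each $\nu\in\mathcal E$, and we omit braces for singletons. For $s\ne t$ in $I$, let $v_{st}$ be the indicator that $s$ occurs before $t$ in $(\omega_k)_{k\ge0}$. Let $\mathcal G_{st}$ consist of the constant $1$ and all the functions

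$$T_{j_k}\cdots T_{j_1}1_{\tau_\kappa>\tau_j},\qquad k\ge0,\quad j_1,\dots,j_k\in I,\quad\kappa\in\{s,t\},\quad j\ne\kappa.$$

**Lemma 4.4** *There is a countable family of test systems such that every $\nu\in\mathcal E$ for which all their operators $C_\nu$ are self-adjoint satisfies*

$$\int v_{st}\,\Delta T_i\varphi\,d\nu=0\qquad\text{for all distinct }i,s,t\text{ and all }\varphi\in\mathcal G_{st}.\tag{4.5}$$

*Proof.* Take pairs $B_l=\{\kappa,t_l\}$ with $t_l\ne\kappa$, for $l=1,2$, and orthonormal vectors $a_1,a_2$ in a complex Euclidean space. Set $E_i=\operatorname{span}\{a_l\mid i\in B_l\}$ and $r=1/(100m)$. Let $Q_i$ be the identity on $E_i$ and an operator $R_i$ on $E_i^\perp$, with $\|R_i\|<r$. The $Q_i$ are firmly nonexpansive on the open set $\mathcal R$ defined by $\|R_i-\frac r2\mathrm{Id}\|<\frac r2$.

Write $p_i=b_i+f_i$ with $b_i\in E_i$ and $f_i\in E_i^\perp$. Put $\beta_l=\sum_i\langle b_i\mid a_l\rangle$, $F_l=\sum_i\langle f_i\mid a_l\rangle$, and $\xi=\xi_1a_1+\xi_2a_2$. In (4.2), a step at $i$ has the effect

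$$\beta_l\leftarrow-F_l-1_{i=\kappa}\xi_l\quad\text{if }i\in B_l,\qquad f_i\leftarrow-R_iP_{E_i^\perp}\Big(\beta_1a_1+\beta_2a_2+\sum_{j\ne i}f_j\Big).\tag{4.6}$$

It leaves the other $\beta_l$ and $f_j$ unchanged.

*Conditions (b) and (c).* Let $\xi=0$. Since $3mr<1$, the $f_i$ and $\beta_l$ are bounded by $K\|p_0\|$, and they vanish at a common fixed point. This gives (c). Sampling a sequence does not increase its total variation. Hence the sum $Z$ of the total variations of the $f_i$ over any finite time interval satisfies $Z\le K\|p_0\|+3mrZ$. The variations of the $\beta_l$ and the $b_i$ are at most $K(\|p_0\|+Z)$, which gives (b).

*A formula for $C_\nu$.* Put $u_l=1_{\tau_\kappa>\tau_{t_l}}$. By the contraction principle, (4.6) has a unique bounded stationary solution, determined by

$$\beta_l=-T_{B_l}F_l-\xi_lu_l,\qquad f_i=-T_iR_iP_{E_i^\perp}\Big(\beta_1a_1+\beta_2a_2+\sum_{j\ne i}f_j\Big).\tag{4.7}$$

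It is holomorphic in $R=(R_i)$. The corresponding solution of (4.2) stays at bounded distance from $N$, and the increments of $\langle b_\kappa\mid a_l\rangle$ are $u_l\Delta\beta_l$. Each increment of $F_l$ enters $\beta_l$ at the next visit to $B_l$. Taking time averages, we get

$$\langle C_\nu\xi\mid a_l\rangle=\gamma_l\xi_l+\int v_{\kappa t_l}\Delta F_l\,d\nu,\qquad2\gamma_l=\int|\Delta u_l|\,d\nu=\int|\Delta v_{\kappa t_l}|\,d\nu>0.\tag{4.8}$$

*Condition (d).* Let $\xi=a_k$. The supremum and variation estimates, applied to (4.7), give

$$\|F_l\|_\infty\le\frac{mr}{1-3mr},\qquad\int|\Delta F_l|\,d\nu\le\frac{2mr\gamma_k}{1-3mr}.$$

Estimating directly and also after summation by parts, we see that the integral in (4.8) has modulus at most $0.03\min(\gamma_k,\gamma_l)$. Hence $\langle C_\nu\xi\mid\xi\rangle$ differs from $\sum_l\gamma_l|\xi_l|^2$ by at most $0.06$ times this sum, for every $\xi$. So each $R\in\mathcal R$ gives a test system.

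*The identities.* For each dimension and each choice of $\kappa,t_1,t_2$, take a countable dense subset of $\mathcal R$. If all the resulting $C_\nu$ are self-adjoint, then $\langle C_\nu a_1\mid a_2\rangle$ is both holomorphic and antiholomorphic on $\mathcal R$. The expression (4.8) for it is therefore constant on the whole set $\{\|R_i\|<r\}$. It vanishes at $R=0$, so it vanishes identically.

Let $j_1,\dots,j_k$ be a nonempty word without immediate repetitions, with $j_1\notin B_1$ and $j_k\notin B_2$. Take an orthonormal basis $g_0=a_1,g_1,\dots,g_k=a_2$. Set

$$R_{j_1}g_0=\tfrac r2g_1,\qquad R_{j_l}g_{l-1}=-\tfrac r2g_l\quad(2\le l\le k),$$

and let the $R_i$ vanish on basis vectors in all other cases. For $\xi=a_1$, (4.7) gives $F_2=(r/2)^kT_{j_k}\cdots T_{j_1}u_1$. Thus $\int v_{\kappa t_2}\Delta T_{j_k}\cdots T_{j_1}u_1\,d\nu=0$.

This proves (4.5), because $T_j^2=T_j$, the function $T_ju_1$ is constant for $j\in B_1$, and $v_{st}=1-v_{ts}$. $\square$

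**Lemma 4.5** *Let $m\ge3$. Every $\nu\in\mathcal E$ which satisfies (4.5) is the law of a Markov chain.*

*Proof.* Fix $s\ne t$ and put $\Omega_i=\{\omega_0=i\}$. Let $\mathcal F$ be the weak\* closed span in $L^\infty(\nu)$ of the functions $1_{\Omega_i}\varphi$, where $i\in I$ and $\varphi\in\mathcal G_{st}$. The operators $T_B$ are weak\* continuous, and $T_j\mathcal F\subset\mathcal F$ for every $j$.

*Step 1: $T_B\mathcal F\subset\mathcal F$ whenever $B$ contains some $\kappa\in\{s,t\}$.* Suppose that this holds for $B$, and let $j\notin B$. Put $\chi=1_{\tau_B>\tau_j}$ and $U=T_jT_B$. For $\varphi\in\mathcal F$,

$$\chi T_B(\varphi-U\varphi)=T_B\varphi-U\varphi\in\mathcal F.$$

By telescoping, $\chi T_B(\varphi-n^{-1}\sum_{l=1}^nU^l\varphi)\in\mathcal F$.

Let $X$ be the event that $\omega_0\in B$ and the next index in $B\cup\{j\}$ is $j$. The operator $U$ is composition with a map into $X$, whose restriction to $X$ is the inverse of the first return map. By Birkhoff's theorem, the averages of $U^l\varphi$ converge boundedly to the mean $c(\varphi)$ of $\varphi$ on $X$. Hence $\chi T_B\varphi-c(\varphi)\chi\in\mathcal F$.

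For $\varphi=1_{\tau_\kappa>\tau_j}$ we have $\chi T_B\varphi=\varphi$ and $c(\varphi)>0$. Therefore $\chi\in\mathcal F$, and so $\chi T_B\mathcal F\subset\mathcal F$. The identity

$$T_{B\cup\{j\}}\varphi=T_j\varphi+\chi T_B(\varphi-T_j\varphi)$$

completes the induction.

On $\Omega_i$ we have $T_{I\setminus\{i\}}\varphi=\varphi\circ\sigma^{-1}$. Thus $\mathcal F$ is invariant under composition with $\sigma^{-1}$. It therefore contains all cylinder functions of the past $\mathcal P$, the $\sigma$-algebra generated by $(\omega_k)_{k\le0}$.

*Step 2: $\mathsf E(v_{st}\mid\mathcal P)$ depends only on $\omega_0$.* Let $i\notin\{s,t\}$, and let $S$ be the first return map to $\Omega_i$. Equation (4.5) reads

$$\int_{\Omega_i}(v_{st}-v_{st}\circ S)\varphi\,d\nu=0.$$

By Step 1, it holds for every bounded $\mathcal P$-measurable $\varphi$. On $\Omega_i$ we have $\mathcal P\subset S^{-1}\mathcal P$, so $f=\mathsf E(v_{st}\mid\mathcal P)$ satisfies $\mathsf E(f\circ S\mid\mathcal P)=f$. Since $f$ and $f\circ S$ have the same $L^2$ norm, they coincide. By ergodicity, $f$ is constant on $\Omega_i$. We may thus write $\mathsf E(v_{st}\mid\mathcal P)=h_{st}(\omega_0)$, with $h_{st}(s)=1$ and $h_{st}(t)=0$.

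*Step 3: the Markov property.* For $i\notin\{s,t\}$, we have $v_{st}=v_{st}\circ\sigma$ on $\Omega_i$, and so

$$\mathsf E(h_{st}(\omega_1)\mid\mathcal P)=h_{st}(i)\quad\text{on }\Omega_i.\tag{4.9}$$

Let $P$ be the irreducible matrix $P_{ij}=\nu(\omega_1=j\mid\omega_0=i)$. Then $(\mathrm{Id}-P)h_{st}$ vanishes off $\{s,t\}$. It is nonzero and has stationary mean zero, so it is nonzero at $s$.

Fix $i\ne t$. It follows that the $m-1$ functions $1$ and $h_{st}$, $s\notin\{i,t\}$, are linearly independent. Each satisfies $h(i)=\sum_{j\ne i}P_{ij}h(j)$, so their restrictions to $I\setminus\{i\}$ form a basis. Thus (4.9) determines the conditional law of $\omega_1$ on $\Omega_i$, and this law does not depend on the past. $\square$

**Theorem 4.6** *Let $m\ge3$. If a fair order diverges exponentially on no affine problem, then almost every ergodic component of each of its limit measures is a random walk.*

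*Proof.* By Proposition 4.3 and Lemmas 4.4 and 4.5, almost every component $\nu$ is Markov. It remains to prove reversibility.

Take three indices, say $\kappa=1$, $2$ and $3$. On $\mathbb C^2$, let $Q_1=\mathrm{Id}$, let $Q_2$ and $Q_3$ be the projectors onto two real lines at angle $\pi/3$, and let the other $Q_i$ vanish. On $\prod_iE_i$, a step at $i$ applies $\mathrm{Id}-Q_i$ to $x=-\sum_jp_j$. A step at $1$ annihilates $x$, and alternations of $2$ and $3$ contract it geometrically. This gives (a)–(c).

In (4.2), a step at $1$ sets $x=\xi$. Therefore

$$C_\nu=\int_{\{\omega_0=1\}}(\mathrm{Id}-Z)\,d\nu,$$

where $Z$ is the product of the projectors $\mathrm{Id}-Q_i$ met before the next visit to $1$. Either $Z$ is an orthogonal projector or $\|Z\|\le1/2$. Since both $2$ and $3$ occur, (d) follows. So $C_\nu$ is self-adjoint for almost every $\nu$.

Let $\hat P$ be the transition matrix of the chain watched on $\{1,2,3\}$, with repetitions deleted. Only alternating words of even length contribute to $C_\nu-C_\nu^*$. Summing over them shows that $C_\nu-C_\nu^*$ is a positive multiple of

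$$(\hat P_{12}\hat P_{23}\hat P_{31}-\hat P_{13}\hat P_{32}\hat P_{21})(Q_3Q_2-Q_2Q_3).$$

By Kolmogorov's criterion, the chain watched on any three indices is thus reversible.

Define $L$ as in Notation 2.1, without assuming symmetry. The Laplacians of the watched chains are Schur complements of $L$. Delete one row and the corresponding column of $L$, and invert the remaining matrix. By the block inversion formula, every principal $2\times2$ submatrix of this inverse is symmetric. So the inverse is symmetric. Since the rows and columns of $L$ sum to zero, $L$ is symmetric as well. $\square$

## 5 The classification of the stable orders

We can now state the main result.

**Theorem 5.1** *An order with law $\nu\in\mathcal E$ is stable if and only if $\nu$ is a random walk with $\max_id_i\le2$. More precisely:*

(i) *If this condition holds, then $x_n$ converges to $J_{A_1+\dots+A_m}z$, whenever this point exists, in the sense of Theorem 2.2(ii). The convergence is also almost sure if no two adjacent indices attain the bound.*

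(ii) *If $\nu$ is a random walk with $\max_id_i>2$, then the correction terms are unbounded with positive probability for some problem in which the resolvent exists.*

(iii) *If $\nu$ is not a random walk, then there is an affine problem on which the order almost surely diverges exponentially.*

*Proof.* Items (i) and (ii) are Theorems 2.2 and 3.4, since $x_n=z-\sum_ip_{i,n}$.

In (iii), necessarily $m\ge3$. Apply Theorem 4.6 to an order whose only limit measure is $\nu$. By (4.1), the resulting affine problem has $\Lambda_\nu>0$. By the Furstenberg–Kesten theorem [8], $n^{-1}\log\|\Phi_n\|\to\Lambda_\nu$ almost surely. For almost every $\omega$, the vectors $\bar p$ with $\limsup\|\Phi_n(\omega)\bar p\|^{1/n}\le1$ therefore form a proper subspace. Fubini's theorem provides a single $\bar p$ which almost surely lies outside it. $\square$

For deterministic orders we obtain the following.

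**Theorem 5.2** *Let $m\ge3$ and let $\omega$ be a fair order.*

(i) *Suppose that almost every ergodic component of each limit measure of $\omega$ is a random walk with $\max_id_i\le2$. Then $\limsup\|x_n-\bar x\|^{1/n}<1$ for every affine problem.*

(ii) *If $m=3$, then $x_n\to\bar x$ for every affine problem if and only if almost every ergodic component of each limit measure of $\omega$ is a random walk.*

(iii) *If $\omega$ is essentially cyclic, then it diverges exponentially on some affine problem.*

*Proof.* (i): Let $N$ be the common fixed space of the $G_i$, and let $\nu$ be a random walk with $\max_id_i\le2$. Fix $p$ and put $q_n=\Phi_np$. By Theorem 2.2, $q_n$ is bounded in $L^2(\nu)$, and $\mathsf E\|q_n-q_{n-1}\|\to0$ in the Cesàro sense.

If every index occurs in the $g$ steps up to time $n$, then

$$\operatorname{dist}(q_n,N)\le K\sum_i\|G_iq_n-q_n\|\le K\sum_{n-g<k\le n}\|q_k-q_{k-1}\|.$$

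The probability of the contrary event tends to $0$ as $g\to+\infty$. Hence $\mathsf E\operatorname{dist}(q_n,N)\to0$ in the Cesàro sense. Applying this to a basis, we find an $n$ for which $\Phi_n$ has mean norm less than $1$ on $\mathcal H^m/N$. So the exponent of $\nu$ on this quotient is negative.

Apply (4.1) on the quotient to every limit measure of $\omega$. It shows that $\operatorname{dist}(p_n-\bar p,N)$ decays geometrically. Finally, $x_n-\bar x=-\sum_i(p_{i,n}-\bar p_i)$, and the sum of the components vanishes on $N$ because the resolvent is single-valued.

(ii): For $m=3$, the degree bound always holds. Combine (i) with Theorem 4.6.

(iii): The limit measures of $\omega$ are carried by sequences with bounded gaps. A random walk, however, moves back and forth along one edge for an arbitrarily long time with positive probability. Apply Theorem 4.6. $\square$

**Corollary 5.3** *Let $m\ge3$, and draw the indices independently with probabilities $w_i>0$. This order is stable if and only if $\max_iw_i\le1/(m-2)$. If the inequality is strict, then $x_n\to J_{A_1+\dots+A_m}z$ almost surely whenever this point exists.*

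*Proof.* Deleting repetitions gives the random walk with conductances proportional to $w_iw_j$, started from a law of full support. The $d_i$ are invariant under scaling of the conductances. For $L=\operatorname{diag}(w)-ww^\top$, we have $V(e_i-e_j)=1/w_i+1/w_j$. Hence $d_i=1+(m-2)w_i$. $\square$

**Remark 5.4** For $m=2$, we have $d_1=d_2=1$, and Theorem 2.2(iii) recovers the convergence statement of Theorem 1.2. For $m=3$, every random walk satisfies the hypothesis of Theorem 2.2(iii). So, among orders with law in $\mathcal E$, the random walks are exactly those for which the three-operator algorithm converges almost surely whenever the resolvent exists. For any $m$, the simple random walk on a connected vertex-transitive graph has $d_i=2-2/m$ and converges in the same sense. A random walk on a tree is stable if and only if the tree is a path.

**Remark 5.5** Let $m\ge3$. Theorem 5.2(iii) covers every periodic order using all the indices, including symmetric sweeps. Random reshuffling becomes stationary and ergodic after a random shift. Once repetitions are deleted, its law is absolutely continuous with respect to a measure in $\mathcal E$ with bounded gaps. By Theorem 5.1(iii), it diverges almost surely on a single affine problem.

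In contrast, take the digits of a number which is normal in base $m$, and delete repetitions. The only limit measure is the simple random walk on the complete graph. By Theorem 5.2(i), this deterministic order converges linearly on every affine problem.

**Remark 5.6** Three questions are not settled here.

1. When two adjacent indices have $d_i=d_j=2$, we prove boundedness and convergence in Cesàro quadratic mean, but not almost sure convergence.
2. When $\max_id_i>2$, the example is infinite-dimensional and concerns the correction terms. We do not show that $(x_n)$ diverges.
3. The deterministic convergence result is restricted to finite-dimensional affine problems. We do not know whether, for $m\ge3$, some fixed order works for all maximal monotone operators.
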